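# On the Exactness of Automatic Differentiation

Claude

*Autonomous unpublished manuscript*

### Conditionals, Singularities, and Tame Analytic Programs

**Abstract.** Barthe, Crubillé, Dal Lago and Gavazzo proved that forward automatic differentiation is correct for simply typed programs without conditionals. With conditionals, the standard algorithms are correct only almost everywhere. We give a compositional transformation that is also correct on branch boundaries and at removable singularities, for mixed derivatives of every order. The language is higher-order, with recursion, conditionals, division, exp, log, and arbitrary further real-analytic primitives. We assume exact real arithmetic and access to all derivatives of the primitives. The transformation returns every derivative that exists at a *tame* input: one near which the running time is bounded and the further primitives are called on compact subsets of their domains. Every input is tame for recursion-free programs with total analytic primitives, and for recursion-free exp-log programs. For elementary primitives the transformation needs no extra real constants. In general it needs one constant describing the primitives and a finite seed, almost every choice of which works for all tame inputs at once. Neither half of tameness can be dropped, and analyticity cannot be weakened to smoothness.

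## 1 Introduction

Automatic differentiation (AD) differentiates a program by differentiating the operations it executes. This is delicate for higher-order programs, since the derivative belongs to a first-order function while the program may pass through arbitrary types. Barthe, Crubillé, Dal Lago and Gavazzo resolved the difficulty with an open logical relation. Their correctness theorem [1, Theorem 2] says that forward AD computes the first partial derivatives of a simply typed program at every input. The primitives are total and differentiable, and there are no conditionals.

The last restriction matters. The program

$$\mathtt{if}\ x=0\ \mathtt{then}\ 0\ \mathtt{else}\ x$$

denotes the identity, yet AD assigns it derivative $0$ at the origin. This is the *if-problem* [4]. Later work on higher-order languages admits conditionals and recursion, and proves that the wrong answers form a null set [19, 15]. That set can contain precisely the inputs for which the programmer wrote a special case.

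In this paper we strengthen the correctness theorem, for analytic primitives, so that it covers those inputs too. We run the program on an input perturbed by symbolic infinitesimals, and decide each conditional by computing the eventual sign of its guard. The program need not be continuous, and its guards may vanish identically or to infinite order. The contributions are as follows.

- In Section 5 we compute signs and iterated limits of expressions built from arithmetic, exp, log, and arbitrary analytic functions used on compact sets. These functions need not satisfy any differential equation.
- In Section 6 we deduce Theorem 1: every iterated directional derivative that exists at a tame input is computed exactly. For elementary primitives, a randomized variant also keeps the constant overhead of reverse AD at almost every input.
- In Section 3 we show that no algorithm can satisfy Theorem 1 if either half of tameness is dropped, or if the primitives are merely smooth.

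As in [1, 19], real arithmetic is exact. We give no bound on the cost at exceptional inputs. Programs without conditionals whose primitives are not analytic are covered by [1] and not by our theorem.

## 2 The Playground

**The calculus.** The *basic primitives* are $+$, $\times$, the reciprocal on $\mathbb R\setminus\{0\}$, $\exp$, and $\log$ on $(0,\infty)$. We also fix any finite set $\mathfrak A$ of *auxiliary primitives*, each real-analytic on an open subset of some $\mathbb R^m$. The signature is *elementary* if $\mathfrak A\subseteq\{\sin,\cos,\arctan\}$. Types and terms are

$$\tau::=\mathtt R\mid\tau\times\tau\mid\tau\to\tau,$$

$$t::=x\mid\underline c\mid\underline f(t,\dots,t)\mid\lambda x.t\mid t\,t\mid(t,t)\mid t.1\mid t.2\mid\mathtt{if}\ t>0\ \mathtt{then}\ t\ \mathtt{else}\ t\mid\mathtt{rec}\ y\,x.\,t,$$

where $c\in\mathbb R$ and $f$ is a primitive. Typing is standard, and equality tests are definable. Evaluation is call-by-value, and is stuck when a primitive is called outside its domain.

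A *program* is a term $x_1:\mathtt R,\dots,x_n:\mathtt R\vdash t:\mathtt R$. A run is *successful* if it ends in a numeral. The successful runs define a partial function $[\![t]\!]$ on $\mathbb R^n$.

**Derivatives.** For a partial function $F$, put

$$\partial_vF(x)=\lim_{h\downarrow0}\frac{F(x+hv)-F(x)}h.$$

This *exists* if the quotient is defined for all small $h>0$ and has a finite limit. Iteration gives $\partial_{v_1}\cdots\partial_{v_k}F(x)$. Classical partial derivatives of any order are special cases.

**Definition 1 (Tameness).** A program is *tame at* $x$ if there are a neighbourhood $U$ of $x$, an integer $B$, and compact sets $K_f\subseteq\operatorname{dom}f$ for $f\in\mathfrak A$, such that every successful run on an input in $U$

1. takes at most $B$ steps, and
2. calls each $f\in\mathfrak A$ only on $K_f$.

The basic primitives are unrestricted. In particular, denominators and arguments of $\log$ may tend to $0$, and arguments of $\exp$ may be unbounded.

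**Lemma 1.** *A recursion-free program is tame at every point if it uses only basic primitives, or if it uses only total primitives.*

*Proof.* Collapse all numerals to one constant, and read conditionals as nondeterministic choices. The resulting simply typed calculus is strongly normalizing, by the usual reducibility argument. By König's lemma the tree of runs is finite. Hence run lengths are bounded, and each argument of a primitive is obtained from the input by one of finitely many compositions of primitives and constants. In the first case, condition 2 is vacuous. In the second, these compositions are continuous on $\mathbb R^n$, so they are locally bounded. ∎

**Procedures.** Let $\mathfrak A^*$ consist of the partial derivatives, of all orders $\ge0$, of the functions in $\mathfrak A\cup\{\exp,\log\}$. A *procedure* is a Blum–Shub–Smale algorithm [5], with exact arithmetic, comparisons and finitely many real constants, which may also evaluate members of $\mathfrak A^*$. Procedures can be written in our calculus, extended by operators $(\gamma,y)\mapsto\partial^\gamma f(y)$, with arrays coded as functions $\mathtt R\to\mathtt R$.

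**Theorem 1 (Exact AD).** *For every program $t$ with $n$ inputs and every $k\ge1$, the transformation of Section 6 yields a procedure $\mathtt{deriv}_k(t)$ with the following property. Whenever $t$ is tame at $x$ and $\partial_{v_1}\cdots\partial_{v_k}[\![t]\!](x)$ exists, the procedure halts on $(x,v_1,\dots,v_k)$ and returns that derivative.*

1. *For an elementary signature, its only constants are rationals and the numerals of $t$.*
2. *In general it also uses one real constant depending only on $\mathfrak A$, and a seed $\xi\in(1,2)^{p+1}$, where $p$ is $n(k+1)$ plus the number of numerals in $t$. Any seed outside a Lebesgue null set will do, and this set depends only on $\mathfrak A$ and $p$.*

The null set in item 2 consists of seeds. Once a good seed is fixed, the procedure is deterministic and no tame input is excluded. With Lemma 1 we obtain the following.

**Corollary 1.** *For recursion-free programs with conditionals, $\mathtt{deriv}_k(t)$ returns every derivative of order $k$ at every point where it exists, provided the primitives used are all basic, or are all total and analytic.*

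The second case is the calculus of [1] with its conditional added, over any total analytic primitives.

## 3 The Remaining Gap

Two examples show what the transformation has to handle.

*Example 1.* Let $g(y)=\Gamma(1+y)$ be an auxiliary primitive, and consider

$$\mathtt{if}\ x=0\ \mathtt{then}\ \underline{g'(0)}\ \mathtt{else}\ e^{1/x^2}\big(g(x+e^{-1/x^2})-g(x)\big).$$

This program is tame at $0$. Its value is $g'(x)+O(e^{-1/x^2})$, so its derivative at $0$ is $g''(0)>0$. Standard AD returns $0$. Power series in $x$ cannot distinguish the second factor from zero. Zero tests for solutions of algebraic differential equations do not apply, since $\Gamma$ satisfies no such equation.

*Example 2.* Peano's function is $xy(x^2-y^2)/(x^2+y^2)$, with value $0$ at the origin. Its mixed second derivatives there are $1$ and $-1$. Corollary 1 covers both, although no Taylor polynomial records both.

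The hypotheses of Theorem 1 are needed, whatever algorithm is used. Let $\chi$ be the indicator function of the dyadic rationals.

**Proposition 1.** *There is an everywhere defined program $t(a,x)$ with $\frac{\partial[\![t]\!]}{\partial x}(a,0)=\chi(a)$ for all $a$, of each of the following kinds:*

1. *recursion-free, with total $C^\infty$ primitives;*
2. *recursive, with only $+$ and $\times$ as primitives;*
3. *recursion-free, over an elementary signature.*

*No procedure computes $\chi$, even with arbitrary constants and access to countably many continuous functions with open domains.*

*Proof.* For item 1, the set

$$Z=(\mathbb R\times\{0\})\cup\bigcup_{j\ge0}\big(2^{-j}\mathbb Z\times[-2^{-j},2^{-j}]\big)$$

is closed, so it is the zero set of a smooth function $g$. Take $\mathtt{if}\ g(a,x)=0\ \mathtt{then}\ x\ \mathtt{else}\ 0$.

For items 2 and 3, take

$$\mathtt{if}\ x=0\ \mathtt{then}\ 0\ \mathtt{else}\ \big(\mathtt{if}\ 2^{\nu(x)}a\in\mathbb Z\ \mathtt{then}\ x\ \mathtt{else}\ 0\big),$$

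where the integer $\nu(x)$ tends to infinity as $x\to0$. In item 2, let $\nu(x)$ be the least integer $\nu$ with $\nu x^2\ge1$. Loops compute $\nu$ and $2^\nu$ and test integrality. In item 3, put $s=1/x^2$. Let $\nu=s+\frac12$ if $\cos\pi s=0$, and $\nu=s-\arctan(\tan\pi s)/\pi$ otherwise. The integrality test is $\sin(\pi a\,e^{\nu\log2})=0$.

In all three cases the result, for small $x$, is $x$ if $a$ is dyadic and $0$ otherwise.

Now suppose a procedure halts on every $a$. The inputs following a given finite sequence of instructions form a locally closed set, hence an $F_\sigma$ set, on which the output is continuous. Countably many such sets cover $\mathbb R$, so by Baire's theorem one contains an interval. But $\chi$ is continuous on no interval. ∎

The first program violates only analyticity. The second violates only condition 1 of tameness, and the third only condition 2.

## 4 Warming Up: Two Local Tests

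An *expression* is a finite tree built from variables, real constants, basic primitives and members of $\mathfrak A^*$. It is *defined* at a point if every function in it receives an argument in its domain. It therefore denotes an analytic function on an open set.

We need two subroutines, neither of which involves a singularity.

- **Bound.** Given $g\in\mathfrak A^*$ and $y\in\operatorname{dom}g$, return a compact rational box $Q\subseteq\operatorname{dom}g$ with $y$ in its interior, and an integer $M$ with $|g|\le M$ on $Q$.
- **Zero.** Given a rational $q>0$ and an expression $h(s)$ defined on $[q,2q]$, decide whether $h$ vanishes identically there.

Some form of Zero is unavoidable. The right derivative at $0$ of $\mathtt{if}\ h(q+x)=0\ \mathtt{then}\ x\ \mathtt{else}\ 0$ answers it.

**Lemma 2.** *For an elementary signature, Bound and Zero are computed by procedures with only rational constants.*

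*Proof.* Each member of $\mathfrak A^*$ is $\exp$, $\log$, $\arctan$, $\pm\sin$, $\pm\cos$, an integer multiple of $y^{-j}$ on $(0,\infty)$, or $P(y)/(1+y^2)^j$ with $P\in\mathbb Z[y]$. All have explicit bounds on compact rational intervals in their domains. This gives Bound.

For Zero we use the classical ideal-chain argument (see [7, 23]). Rewrite $h$ with the formulas above and list its subexpressions. Add both $\sin e$ and $\cos e$ if either occurs, $1/e$ if $\log e$ occurs, and $1/(1+e^2)$ if $\arctan e$ occurs. By induction on expressions, the derivative of each listed function is an explicit rational polynomial in the listed functions.

This defines a derivation $\mathcal L$ of a polynomial ring over $\mathbb Q$, with one indeterminate per listed function. Let $Y$ be the indeterminate for $h$. Using Gröbner bases, find $j$ with

$$\mathcal L^{j+1}Y\in(Y,\mathcal LY,\dots,\mathcal L^jY).$$

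Such a $j$ exists by Noetherianity. Then $h$ satisfies a monic homogeneous linear differential equation of order $j+1$ with continuous coefficients on $[q,2q]$. So $h\equiv0$ if and only if $h(q)=\dots=h^{(j)}(q)=0$. ∎

For arbitrary primitives we test at generic points, following an idea of Heintz and Schnorr [12] and, for analytic families, Sontag [25]. Given $a\in\mathbb R^p$, call a real number *$a$-generated* if it is the value at $a$ of an expression with rational constants.

**Lemma 3.** *For any $\mathfrak A$, Bound is computed by a procedure with one real constant. Moreover, almost every $\xi\in(1,2)^{p+1}$ has the following property. For every $a\in\mathbb R^p$ and every instance $(q,h)$ of Zero whose constants are $a$-generated,*

$$h\equiv0\text{ on }[q,2q]\iff h(q\xi_0)=\dots=h(q\xi_p)=0.$$

*Proof.* Enumerate all triples $(g,Q,M)$ by positive integers. Let $\kappa=\sum4^{-i}$, summed over the indices of the triples with $Q\subseteq\operatorname{dom}g$ and $|g|\le M$ on $Q$. Exact comparisons extract the digits of $\kappa$, and a search finds a suitable triple.

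Suppose the equivalence fails for $\xi,a,q,h$. Write $h(s)=H(a,s)$, where $H$ has rational constants. Since $h$ is analytic and not identically zero, each of its zeros $q\xi_i$ has finite order. So there are integers $d_i\ge0$ with

$$\partial_s^{d_i}H(a,q\xi_i)=0\ne\partial_s^{d_i+1}H(a,q\xi_i)\qquad(0\le i\le p).$$

Fix $H$, $q$ and $d_0,\dots,d_p$. By the implicit function theorem, the pairs $(a,\xi)$ satisfying these conditions form a $p$-dimensional submanifold, on which $\xi$ is locally a smooth function of $a$. Its projection to $\mathbb R^{p+1}$ is null. There are only countably many choices of $H,q,d_0,\dots,d_p$. ∎

The constant $\kappa$ is unnecessary if the primitives and their derivatives come with interval bounds.

## 5 On Signs and Iterated Limits

Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_k)$. A property $P(\varepsilon)$ holds *eventually* if

$$\exists\delta_1>0\ \forall\varepsilon_1\in(0,\delta_1)\ \cdots\ \exists\delta_k>0\ \forall\varepsilon_k\in(0,\delta_k).\ P(\varepsilon).$$

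This defines a proper filter, along which all limits in $\varepsilon$ are taken.

An expression built from $\varepsilon$, constants and primitives is *tame* if it is eventually defined, and the argument of each occurrence of an auxiliary primitive eventually lies in a compact subset of that primitive's domain.

**Theorem 2.** *There are procedures $\mathtt{sign}$ and $\mathtt{lim}$, using Bound and Zero, that return the eventual sign in $\{-1,0,1\}$ and the limit in $[-\infty,+\infty]$ of any tame expression. If its constants are $a$-generated, so are those of every expression passed to Zero.*

We follow the plan of the expansion algorithm of Richardson, Salvy, Shackell and van der Hoeven [22]. That plan requires a test for vanishing near a singularity. To obtain one, we make every estimate carry a computed region of validity. Analytic continuation inside this region then reduces the test to Zero.

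### 5.1 Leading Terms on Computed Cells

Fix variables $z_1,\dots,z_r$ with $r\ge1$, and put $z_0=\frac12$. The *cells* are the sets

$$C_N=\{z:0<z_i<z_{i-1}^N\text{ for }1\le i\le r\},\qquad N\ge1.$$

They are open and connected, and decrease with $N$. Limits in $z$ are taken along the cells. A statement holds *effectively* if we can compute a cell on which it holds.

On $C_N$ we have $z_i^{1/N}<z_l<1$ for $0\le l<i$. Hence, given reals $A,\alpha_1,\dots,\alpha_{i-1}$ and $\theta>0$,

$$|A|\,z_1^{\alpha_1}\cdots z_{i-1}^{\alpha_{i-1}}\le z_i^{-\theta}\quad\text{effectively.}\tag{1}$$

**Definition 2.** The *prepared expressions of rank $j$* are generated by:

- real constants, and powers $z_i^b=\exp(b\log z_i)$ with $1\le i\le j$ and $b\in\mathbb R$;
- sums and products;
- $1/e$, if $e$ is nowhere zero on some cell;
- $g(e_1,\dots,e_m)$ with $g\in\mathfrak A^*$, if $(e_1,\dots,e_m)$ tends to a point of $\operatorname{dom}g$.

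Call $e$ *null* if it vanishes on some cell. A *leading term* of $e$ is a term $Az^\alpha$ with $A\ne0$ such that, for some $\delta>0$ and on some cell,

$$|e/(Az^\alpha)-1|\le z_1^\delta.\tag{2}$$

In that case $e$ has the sign of $A$ on this cell. By (1), it tends to $A$ if $\alpha=0$, to $0$ if the last nonzero entry of $\alpha$ is positive, and to $\pm\infty$ otherwise. Given the data in (2), a finite limit is approached effectively to any prescribed accuracy.

We use one result from o-minimality. Let $\mathbb R_{\rm an}^{\mathbb R}$ be the real field expanded by all restricted analytic functions and all real power functions.

**Fact (Miller [20], in particular Proposition 5.2).** *The structure $\mathbb R_{\rm an}^{\mathbb R}$ is o-minimal and polynomially bounded. For each definable family of functions $\varphi(y,w)$ of small $w>0$, there is a finite set $E\subseteq\mathbb R$ with the following property. For every $y$, either $\varphi(y,w)=0$ for all small $w$, or $\varphi(y,w)\sim Aw^b$ as $w\downarrow0$ for some $A\ne0$ and $b\in E$.*

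**Lemma 4.** *Let $e$ be prepared of rank $j\ge1$. If for each $L$ we have $|e|\le z_j^L$ on some cell, then $e$ is null.*

*Proof.* On a small enough cell, $e$ is defined and the argument of each $g$ introduced by the last clause of Definition 2 stays in a compact box inside $\operatorname{dom}g$. There $e$ is definable in $\mathbb R_{\rm an}^{\mathbb R}$. Apply the Fact with $y=(z_1,\dots,z_{j-1})$ and $w=z_j$.

Choose $L$ above every element of $E$, and a smaller cell $C_N$ on which $|e|\le w^L$. For each $y$ in the projection of $C_N$, the second alternative of the Fact is impossible. So $e(y,w)$ vanishes for small $w$, and by analyticity on the whole interval $0<w<z_{j-1}^N$. ∎

**Lemma 5.** *Given a prepared expression $e$ of rank $j$, a procedure computes a cell on which $e$ is defined. It then either reports correctly that $e$ vanishes on this cell, or returns a leading term in $z_1,\dots,z_j$ and a $\delta$ for which (2) holds there.*

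*Proof.* We use induction on $j$. In rank $0$, evaluate $e$.

Let $j\ge1$ and $w=z_j$, and call the prepared expressions of rank $j-1$ *coefficients*. By induction we can decide whether a coefficient $c$ is null. If it is not, then $1/c$ is a coefficient, and (1) and (2) give, for every $\theta>0$,

$$w^\theta\le|c|\le w^{-\theta}\quad\text{effectively.}\tag{3}$$

An *expansion of order $L$* of an expression $\varphi$ consists of a finite sum $S=\sum_ic_iw^{b_i}$, with coefficients $c_i$ and real exponents $b_i$, and a cell on which $\varphi$ and $S$ are defined and $|\varphi-S|\le w^L$. Call $\varphi$ *expandable* if we can compute an expansion of each integer order $L\ge0$. All constructions below are uniform.

*Step 1: closure properties.* Coefficients and powers of $w$ are expandable. For a sum of two expandable expressions, add expansions of order $L+1$ and use $w<\frac12$.

For a product, expansions of order $0$ and (3) give an integer $D\ge0$ with $|\varphi_1|,|\varphi_2|\le w^{-D}$ effectively. Expansions $S_1,S_2$ of order $L+D+2$ then satisfy

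$$|\varphi_1\varphi_2-S_1S_2|\le3w^{L+2}\le w^L.$$

Finally, suppose that for each $L$ we can compute an expandable $\varphi_L$ such that, effectively, $\varphi$ is defined and $|\varphi-\varphi_L|\le w^L$. Then $\varphi$ is expandable: expand $\varphi_{L+1}$ to order $L+1$.

*Step 2: reading an expansion.* Take an expansion of order $L$ of $e$. Merge equal exponents and discard null coefficients, shrinking the cell accordingly.

If no remaining exponent is below $L$, then $|e|\le w^{L-1}$ on some cell, by (3). Otherwise let $cw^b$ be the term with least exponent. Let $2\theta$ be the distance from $b$ to the least among $L$ and the other exponents. Dividing by $cw^b$ and using (3), we get

$$e=cw^b(1+\eta),\qquad|\eta|\le w^\theta\quad\text{effectively},\tag{4}$$

with $c$ not null.

*Step 3: for an expandable prepared $e$, we can either compute a cell on which it vanishes or compute the data in (4).* An expansion gives a cell $C_N$ on which $e$ is defined. Consider the curve

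$$\zeta_1(s)=s,\qquad\zeta_{i+1}(s)=\exp(-1/\zeta_i(s)).$$

Since $e^{-1/y}<(N+1)!\,y^{N+1}$ for $y>0$, we have $\zeta(s)\in C_N$ whenever $0<s<1/(N+1)!$. Thus $h=e\circ\zeta$ is an expression defined on this whole interval. Call Zero on $h$ with $q=1/(3(N+1)!)$. By analyticity, the answer tells us whether $h$ vanishes on the whole interval.

Suppose it does. The curve enters every cell, so (4) is impossible. Step 2 then gives $|e|\le w^{L-1}$ on some cell for every $L$. By Lemma 4, $e$ is null. It therefore vanishes on the connected open set $C_N$.

Suppose it does not. Then $e$ is not null, since otherwise $h$ would vanish for small $s$ and hence identically. By Lemma 4, Step 2 produces (4) for some $L$. We find it by trying $L=0,1,2,\dots$.

*Step 4: every prepared expression of rank $j$ is expandable.* We use structural induction. Step 1 covers constants, powers, sums and products.

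For $1/e$, Step 3 gives (4), since $e$ is not null. The expression $\eta=e\,w^{-b}(1/c)-1$ is expandable. Effectively $|\eta|\le\frac12$, so $1/e$ is defined and

$$\Big|\frac1e-\frac{w^{-b}}c\sum_{i<J}(-\eta)^i\Big|\le\frac{2\,w^{J\theta-b}}{|c|}.$$

If $J\theta-b\ge L+2$, the right side is effectively at most $w^L$. Step 1 applies.

For $g(e_1,\dots,e_m)$, apply Step 3 to each $e_l$. Since $e_l$ has a finite limit, it is null or has $b\ge0$ in (4). Put $c_l=c$ if $b=0$, and $c_l=0$ in the other cases. Each $\eta_l=e_l-c_l$ is expandable, and by (3) we can compute $\theta>0$ with all $|\eta_l|\le w^\theta$ effectively.

Consequently $\mathbf c=(c_l)$ has the same limit $y\in\operatorname{dom}g$ as $\mathbf e=(e_l)$. In particular, each $\partial^\gamma g(\mathbf c)$ is a coefficient. The induction on rank computes $y$ and shows that $\mathbf c$ approaches it effectively, and hence so does $\mathbf e$.

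Given $L$, choose $J$ with $J\theta\ge L+1$. Finitely many calls to Bound give a box $Q\subseteq\operatorname{dom}g$ with $y$ in its interior, on which all derivatives of $g$ of order $J$ are bounded by some $M$. Effectively $\mathbf c,\mathbf e\in Q$. Taylor's theorem then gives

$$\Big|g(\mathbf e)-\sum_{|\gamma|<J}\frac{\partial^\gamma g(\mathbf c)}{\gamma!}\,\eta_1^{\gamma_1}\cdots\eta_m^{\gamma_m}\Big|\le Mm^Jw^{J\theta}\le w^L$$

effectively. Step 1 applies again.

*Step 5: the leading term.* Apply Step 3 to $e$. If $e$ is not null, combine (4) with the leading term $Az^\alpha$ of $c$, whose error exponent is $\delta'$, say. Then $Az^\alpha w^b$ approximates $e$ with relative error at most $3z_1^{\min(\delta',\theta)}$. So (2) holds effectively with $\delta=\frac12\min(\delta',\theta)$. ∎

### 5.2 Scales for Iterated Limits

We now turn tame expressions into prepared ones. For functions of $\varepsilon$, write $\varphi\prec\psi$ if $\varphi/\psi\to0$. Say that $\varphi$ is *$j$-bounded* if $|\varphi|$ is eventually at most some real-valued function of $\varepsilon_1,\dots,\varepsilon_j$ alone. The order of the quantifiers in "eventually" gives the following:

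$$\text{if }\varphi\text{ is }(j-1)\text{-bounded and }\psi(s)\to+\infty\text{ as }s\downarrow0,\text{ then }\varphi\prec\psi(\varepsilon_j).\tag{5}$$

A *scale* is a list $u_1\prec\dots\prec u_r$ of functions tending to $+\infty$. Put $\mu_i=e^{-u_i}$. For each $N$, the point $\mu=(\mu_1,\dots,\mu_r)$ is eventually in $C_N$.

A function is *represented* if we have computed a prepared expression $P$ such that the function eventually equals $P\circ\mu$. By Lemma 5, it is then eventually zero or asymptotic to a computed term $A\mu^\alpha$. Its sign and limit are those of $P$, and can be computed.

Inserting an element into a scale preserves all representations, after renaming variables. Indeed, deleting a coordinate maps $C_N$ into the cell $C_N$ of one dimension less.

Our scales consist of $k$ consecutive nonempty blocks, subject to three invariants.

- **(S1)** The first element $\ell_j$ of block $j$ is $\log(1/\varepsilon_j)$ or a further iterated logarithm of it.
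- **(S2)** Every other element is represented.
- **(S3)** Every element of block $j$ is $j$-bounded.

We may always *deepen* block $j$ by inserting $\log\ell_j$ at its front. By (5) and (S3) the result is a scale. The new coordinate of $\mu$ is $1/\ell_j$, so the former first element is now represented, and the invariants are preserved.

*Proof of Theorem 2.* Start with the scale $u_j=\log(1/\varepsilon_j)$, with one element per block. Then $\mu_j=\varepsilon_j$. We represent the subexpressions of the given expression from the leaves upward, enlarging the scale when necessary.

Constants, variables, sums and products are immediate. The argument of a reciprocal is eventually nonzero, so its representation has a leading term and is nowhere zero on some cell. The arguments of an auxiliary primitive have limits, and by tameness their tuple of limits lies in its domain. In both cases Definition 2 applies.

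*Logarithms.* Let $\varphi$ be represented and eventually positive. Then $\varphi\sim A\mu^\alpha$ with $A>0$, and

$$\log\varphi=\log(\varphi\mu^{-\alpha})-\sum_i\alpha_iu_i.$$

The first term is represented, since $\varphi\mu^{-\alpha}\to A$. After deepening each block once, all the $u_i$ in this formula are represented too.

*Exponentials.* Let $\varphi$ be represented, and set $\psi=\varphi$. While $\psi$ has the same leading monomial as some $u_i$ that is not first in its block, subtract from $\psi$ the multiple $\lambda u_i$ that cancels its leading term. The new $\psi$ satisfies $\psi\prec u_i$. The successive indices therefore decrease, and the loop stops. Since $e^{\lambda u_i}=\mu_i^{-\lambda}$, it remains to represent $e^\psi$.

If $\psi$ has a finite limit, Definition 2 applies. Otherwise $u=|\psi|$ is represented and tends to $+\infty$. Write $u\sim A\mu^\alpha$, let $\alpha_i<0$ be the last nonzero entry of $\alpha$, and let $u_i$ lie in block $j$. Then $\log u\sim|\alpha_i|u_i$, so eventually

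$$e^{|\alpha_i|u_i/2}\le u\le e^{2|\alpha_i|u_i}.$$

The lower bound gives $\ell_j\prec u$. The upper bound shows that $u$ is $j$-bounded, and so $u\prec\ell_{j+1}$ if $j<k$.

Because the loop has stopped, every element of block $j$ after the first has a leading monomial different from that of $u$. Its ratio to $u$ thus tends to $0$ or to infinity, and we can compute which. Insert $u$ at the resulting position in block $j$. The invariants are preserved, and $e^\psi$ is the new coordinate of $\mu$ or its reciprocal.

This represents the whole expression, and Lemma 5 gives its sign and limit. Bound and Zero return only discrete data. Every constant in an expression we build is therefore obtained from rationals and the original constants by arithmetic and members of $\mathfrak A^*$. This proves the last assertion. ∎

## 6 Automatic Differentiation

**The transformation.** Let $\mathtt E$ be the data type of expressions in $\varepsilon$. It can be implemented by an integer code for the tree and an array for the constants. Write $\ulcorner e\urcorner$ for the code of $e$, and $\mathtt{node}_f$ for the constructor that places $f$ above its arguments. Define

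$$\mathtt D\,\mathtt R=\mathtt E,\qquad\mathtt D\,\underline c=\ulcorner c\urcorner,\qquad\mathtt D\,\underline f(t_1,\dots,t_m)=\mathtt{node}_f(\mathtt Dt_1,\dots,\mathtt Dt_m),$$

$$\mathtt D(\mathtt{if}\ t>0\ \mathtt{then}\ t'\ \mathtt{else}\ t'')=\mathtt{if}\ \mathtt{sign}(\mathtt Dt)>0\ \mathtt{then}\ \mathtt Dt'\ \mathtt{else}\ \mathtt Dt''.$$

On all other type and term constructors, including recursion, $\mathtt D$ acts homomorphically. It is compositional and preserves typing.

For $I\subseteq\{1,\dots,k\}$, let $x_I=x+\sum_{j\in I}\varepsilon_jv_j$, viewed as a tuple of expressions. The procedure $\mathtt{deriv}_k(t)$ runs $\mathtt Dt$ on each $x_I$, obtains an expression $e_I$, and returns

$$\mathtt{lim}\Big(\frac1{\varepsilon_1\cdots\varepsilon_k}\sum_I(-1)^{k-|I|}e_I\Big).\tag{6}$$

**Correctness.** As in [1], we reason about terms that depend on a fixed list of real variables. Since tameness bounds the number of steps, induction on that number replaces induction on types.

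A *symbolic term* $T$ is a closed term in which expressions in $\varepsilon$ may stand in place of numerals, and count as values. Its instance $T(\varepsilon)$ replaces each expression by the numeral of its value. We extend $\mathtt D$ by $\mathtt De=\ulcorner e\urcorner$.

**Lemma 6 (Fundamental Lemma).** *Fix $B$ and compact sets $K_f\subseteq\operatorname{dom}f$. Let $T:\mathtt R$ be a symbolic term whose expressions are tame. Suppose that eventually $T(\varepsilon)$ has a successful run of at most $B$ steps that calls each $f\in\mathfrak A$ only on $K_f$. Then $\mathtt DT$ evaluates to $\ulcorner e\urcorner$ for a tame $e$, and eventually $T(\varepsilon)$ evaluates to $e(\varepsilon)$.*

*Proof.* We use induction on $B$. If $T$ is a value, it is an expression and we are done. Otherwise $B\ge1$, and the next redex has the same position in $T$ and in all its instances. We find $T'$, with tame expressions, such that $\mathtt DT\to^*\mathtt DT'$ and eventually $T(\varepsilon)\to T'(\varepsilon)$. The induction hypothesis for $B-1$ then applies.

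- For an application, a projection or an unfolding, contract the redex in $T$. Both $\mathtt D$ and instantiation commute with substitution, and preserve values and evaluation contexts.
- For $\underline f(e_1,\dots,e_m)$, the run is eventually successful. So the arguments are eventually in $\operatorname{dom}f$, and in $K_f$ if $f$ is auxiliary. The expression $f(e_1,\dots,e_m)$ is therefore tame, and it replaces the redex.
- For a conditional with guard $e$, Theorem 2 shows that $\mathtt{sign}$ halts and returns the eventual sign of $e$. Replace the redex by the selected branch. Eventually $T(\varepsilon)$ selects the same one. ∎

This is a local counterpart of the Containment Theorem of [1]: along our filter, a tame program with conditionals agrees with a single composition of primitives.

**Lemma 7.** *If $\partial_{v_1}\cdots\partial_{v_k}F(x)$ exists, then*

$$\Delta(\varepsilon)=\frac1{\varepsilon_1\cdots\varepsilon_k}\sum_I(-1)^{k-|I|}F(x_I)$$

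*is eventually defined and tends to that derivative.*

*Proof.* For $k=1$ this is the definition. For $k>1$, put $G=\partial_{v_2}\cdots\partial_{v_k}F$. Let $\Delta'_y$ be the corresponding quotient in $\varepsilon_2,\dots,\varepsilon_k$, based at $y$. Then

$$\Delta=(\Delta'_{x+\varepsilon_1v_1}-\Delta'_x)/\varepsilon_1.$$

Fix $\theta>0$. For all small $\varepsilon_1$, the quotient $(G(x+\varepsilon_1v_1)-G(x))/\varepsilon_1$ is defined and within $\theta$ of $\partial_{v_1}G(x)$. Fix such an $\varepsilon_1$. By induction, eventually in the remaining variables, both quotients $\Delta'_y$ are defined and within $\theta\varepsilon_1$ of $G(y)$. Then $|\Delta-\partial_{v_1}G(x)|\le3\theta$. ∎

*Proof of Theorem 1.* Let $a\in\mathbb R^p$ list the coordinates of $x,v_1,\dots,v_k$ and the numerals of $t$. Implement Bound and Zero by Lemma 2 in the elementary case, and by Lemma 3 otherwise. Every expression given to $\mathtt{sign}$ or $\mathtt{lim}$ has $a$-generated constants. By Theorem 2 and Lemma 3, all calls to Zero are answered correctly, for every $a$, once $\xi$ avoids one null set.

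Let $t$ be tame at $x$, with neighbourhood $U$, and suppose the derivative exists. Eventually each $x_I$ lies in $U$, and by Lemma 7 also in the domain of $[\![t]\!]$. Lemma 6 shows that $\mathtt Dt$ halts on $x_I$ with a tame $e_I$ that eventually equals $[\![t]\!](x_I)$. The expression in (6) is therefore tame and eventually equals $\Delta$. Theorem 2 computes its limit, which is the derivative by Lemma 7. ∎

*Remark.* Let $k=1$, and let $t$ be tame at $x$ and defined near $x$. The same proof shows that the procedure always halts, and returns $\pm\infty$ exactly when $\partial_v[\![t]\!](x)$ does not exist. Comparing the answers for $v$ and $-v$ therefore decides whether a two-sided partial derivative exists at $x$.

**Cost.** The symbolic procedure is needed only at exceptional inputs. Below, a *real operation* is an arithmetic operation, a comparison, a call to a primitive or its first derivative, or a uniform random draw.

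**Proposition 2.** *For a program $t$ over an elementary signature, there is a randomized procedure with two properties.*

1. *At every tame input where all first partial derivatives exist, it returns them with probability $1$.*
2. *Almost every $x\in\operatorname{dom}[\![t]\!]$ is such an input and is handled in $O(n+\ell)$ real operations, where $\ell$ is the length of the run on $x$.*

*Proof.* Run $t$ on $x$, recording its primitive calls and guards as a circuit. For each primitive $f$ and $y\in\operatorname{dom}f$, a constant number of operations gives $\rho>0$ and $\Lambda\ge1$ such that

$$\|y'-y\|_\infty\le\rho\implies y'\in\operatorname{dom}f\ \text{ and }\ |f(y')-f(y)|\le\Lambda\|y'-y\|_\infty.$$

For the reciprocal, for instance, take $\rho=|y|/2$ and $\Lambda=1+2/y^2$.

Propagate such pairs through the circuit, starting from $(1,1)$ at inputs and constants. If the arguments of a node have least radius $\rho_0$ and largest constant $\Lambda_0$, the node receives $(\min(\rho_0,\rho/\Lambda_0),\Lambda\Lambda_0)$. This yields an open cube around $x$ on which the whole circuit is defined.

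Evaluate the circuit at a uniform random point of the cube. If every guard that vanishes at $x$ also vanishes there, return the gradient of the circuit at $x$ by reverse mode [3]. All of this takes $O(n+\ell)$ real operations. Otherwise call $\mathtt{deriv}_1(t)$ in each coordinate direction.

Adapting a notion of [19], call $x$ *stable* if every recorded guard that vanishes at $x$ vanishes near $x$. At a stable point the test succeeds, by analyticity. Nearby inputs follow the same branches, so $t$ is tame at $x$ and the returned gradient is correct. At an unstable point the test fails with probability $1$, because a nonzero analytic function on a cube has a null zero set. Theorem 1 then gives item 1.

Finally, only countably many guard expressions arise from $t$. For each, the zeros near which it does not vanish identically form a null set. So almost every point of the domain is stable. ∎

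## 7 Related Work

The correctness theorem of [1] concerns first derivatives of programs without conditionals. Huot, Staton and Vákár [16] treat higher derivatives of smooth higher-order programs. Abadi and Plotkin [2] admit conditionals by leaving them undefined on branch boundaries. For total conditionals, Mazza and Pagani [19], Lee et al. [18] and Huot et al. [15] prove correctness almost everywhere, for classes of primitives wider than ours. Those results analyse standard AD. Theorem 1 changes the transformation, and thereby covers every tame input.

Following the branch selected by an infinitesimal displacement is an idea found in Griewank [9] and in Nesterov's lexicographic differentiation [21]. Kakade and Lee [17] use it to compute subgradients cheaply, for locally Lipschitz piecewise polynomial libraries satisfying a constraint qualification. Branch-extended AD [14] returns the gradients of all candidate branches, without deciding which are essentially active.

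The closest precedent for exact derivatives at exceptional points is the work of Shamseddine and Berz [24], who evaluate difference quotients of programs in the Levi-Civita field. Gutin [11] runs branching algorithms over algebraic Puiseux series to obtain their limits. Formula (6) and Lemma 6 rest on the same idea. Those fields contain neither $\log\varepsilon$ nor $e^{-1/\varepsilon}$, and series arithmetic alone does not decide whether an analytic guard vanishes identically.

The existence of the signs and limits in Theorem 2 follows from the o-minimality of $\mathbb R_{\rm an,exp}$ [8]. For exp-log functions of one variable, they can be computed given a zero test [22, 10]. Expansion in the fastest monomial, and the treatment of exp and log by enlarging a scale, come from this line of work. See [13, 23] for extensions, and [6] for a recent zero test for differentially algebraic transseries. What Section 5 adds is a computed cell for every estimate, which reduces singular zero tests to regular ones for arbitrary analytic primitives, together with the block structure used for mixed derivatives. We know of no earlier exact differentiation theorem for the class of programs in Theorem 1.

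## 8 Conclusion and Future Work

For analytic primitives and exact arithmetic, a compositional transformation computes every derivative that exists at a tame input, whether or not that input lies on a branch boundary. Proposition 1 shows that unbounded running time, unrestricted auxiliary arguments and merely smooth primitives each make this impossible in general.

Two questions remain open here. The first is the cost at unstable inputs, where our procedure uses searches for which we prove only termination. The second is whether condition 2 of tameness can be relaxed for non-oscillating primitives, such as $\Gamma$ at $+\infty$, where Lemma 4 no longer applies.
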